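\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Out}{\mathcal{O}}
\title{Joint Scoring with Rogue Predictors:\\ Exact Thresholds for Safe Conditional Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An expert who is paid for accurate conditional predictions has a reason to steer the decision that they inform. Zero-sum competition removes that reason, but it relies on each expert being able to change the decision alone, so one expert that ignores its score can force a catastrophe. We determine what it takes to remove this power. Suppose that up to $t$ of $n$ agents behave arbitrarily, and that the others know the true distributions and maximize their scores up to a small unknown bias. A finite mechanism can obtain honest predictions for all actions and take the best one, with certainty and in every equilibrium, if and only if $n\ge 2t+2$ and at least $t+1$ rounds of discussion precede the decision. The mechanism attaining these bounds needs no utility function, and its stakes do not grow with the number of actions. When the true probabilities vary continuously, we show that no finite mechanism can robustly elicit predictions for an action that is never taken. Even so, a second mechanism lets agents with private, noisy estimates certify the prediction for the chosen action, which is nearly optimal with high probability.
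\end{abstract}

\section{Introduction}
One proposal for using a powerful AI system safely is to let it answer questions and leave the decisions to people \citep{armstrong2012}. A system that is rewarded for accuracy may still try to influence the world, because its predictions affect the events on which it is scored \citep{perdomo2020,oesterheld2023}. Asking for one prediction per available action does not settle the matter. Only the chosen action is ever observed, so a predictor can misdescribe the others to obtain the action it finds easiest to predict \citep{othman2010}.

\citet{hudson2025} showed that two predictors can be played against each other. Each is scored on its accuracy minus that of its rival, and the principal takes the action with the most attractive prediction from either of them. If one predictor understates the best action, the other can have that action taken and profit from the error. In equilibrium the principal gets the action she most prefers, without randomizing or writing down a utility function.

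This argument works because one predictor can have an action taken against the advice of the other. A predictor that is broken, compromised, or pursuing a goal of its own has the same power. To bring about a disaster, it need only predict that the disastrous action will go wonderfully, and adding more predictors only adds more systems that could do so. These are the failures that restricting an AI to prediction was meant to contain. The obvious repair is to follow the majority. Then a unanimous lie about an untaken action is safe from any single dissenter, and the original problem returns. We ask whether a principal can rule out both the lone rogue and the unanimous lie.

\subsection{Our Contribution}
We show that she can, and we find the exact cost. Against $t$ rogue agents, $2t+2$ agents and $t+1$ rounds of discussion before the decision are necessary and sufficient (Theorem~\ref{main}). For $t=0$ these are the two agents and single round of \citet{hudson2025}.

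For sufficiency, we give a mechanism in which honesty about every action is the only equilibrium behavior of the remaining agents. The rogues may coordinate, adapt to the discussion, and sacrifice their own scores. Nobody needs to know who they are, and every other agent may have a small agenda of its own. The principal learns the consequences of each action, including catastrophic ones, and takes the best with probability one.

The necessity results apply even if the principal randomizes or pays agents according to her utility. With too few rounds, a mechanism that keeps rogues from forcing a bad action has an equilibrium in which the same action is ignored when it is best. In particular, no one-round joint scoring rule withstands even one rogue.

Finally, we drop the assumption that agents know and can state the true distributions exactly. Robustly eliciting predictions for an action that is never taken then becomes impossible for finite mechanisms (Theorem~\ref{continuum}), but good decisions remain possible. For agents with private estimates of bounded error, we give a deterministic mechanism in which any prediction the principal acts on is accurate, and her action is nearly optimal with high probability (Theorem~\ref{noisy}). It asks her for $O(n\log n)$ comparisons, however many actions there are.

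\subsection{Related Work}
The single-agent impossibility is due to \citet{othman2010}. It can be avoided by giving every action positive probability \citep{chen2011}, by tying pay to the principal's utility \citep{oesterheld2020}, or by predicting an observable proxy \citep{wang2023}. Our starting point is the competitive approach of \citet{hudson2025}. \citet{hudson2026} extend it with sequential mechanisms that select the outcomes worth predicting, while still acting on the most preferred prediction of either agent. The guarantees in both papers assume that all agents maximize their scores. Designing protocols around models that may deliberately misbehave is the aim of AI control \citep{greenblatt2024}.

The closest work in economics is the fault tolerant implementation of \citet{eliaz2002}, from which we take the requirement that the outcome survive arbitrary behavior by faulty players. Eliaz studies one-shot games, and counts a profile as an equilibrium only if it is optimal against every behavior of the faulty players. We must also exclude bad equilibria that rest on one particular expectation, such as the expectation that nobody is faulty. Mixtures of rational and faulty players are also studied in distributed computing \citep{aiyer2005,abraham2006}.

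Deterring lies through challenges that are never made in equilibrium goes back to \citet{moore1988}, who need only three stages in economic environments without faults. \citet{williams2019} use escalating disputes to elicit commonly known facts. Our rule that a petition needs $r$ signatures by round $r$ is borrowed from the broadcast protocol of \citet{dolev1983}. The number $t+1$ is also the round complexity of Byzantine agreement \citep{fischer1982}, but our messages are public, so agreement itself is trivial. Our lower bound comes from incentives, and builds on the monotonicity and deviation-chain arguments of \citet{maskin1999} and \citet{abreu1990}.

\section{Background and Definitions}
The sets of actions $\A$ and outcomes $\Out$ are finite, and the actions have a fixed order. A \emph{table} $p$ assigns a distribution $p_a\in\Delta(\Out)$ to each action. The true table is $q$. The principal has complete and transitive preferences $\succsim$ on $\Delta(\Out)$, and $a^*(p)$ is the first of her most preferred actions under $p$. The set $P\subseteq\Delta(\Out)$ contains the predictions that agents can express, for example all those with a given number of decimal places. Distances are Euclidean.

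\paragraph{Mechanisms.} A mechanism begins with $R$ rounds of \emph{discussion}. In each, the $n$ agents send simultaneous messages, which then become public. The principal next chooses an action $a$, possibly by a public lottery, and may announce a table. There is one \emph{closing round} of messages, which cannot change the action and is not counted in $R$. Finally, an outcome is drawn from $q_a$, and each agent receives a score that depends on the transcript and the outcome. The mechanism is \emph{finite} if all message sets and lotteries are finite.

\paragraph{Scenarios.} A \emph{scenario} is a finite set of states with a common prior of full support. Each state specifies the true table, the set of \emph{rogue} agents, and a private signal for each agent. The other agents are \emph{loyal}. A signal tells an agent whether it is loyal. For a loyal agent $i$ it also includes an estimate $q^i\in P^{\A}$, with $\|q^i_a-q_a\|\le\eta$ for all $a$. Signals are otherwise unrestricted. The scenario is \emph{exact} if $\eta=0$. A bound on the number of rogues is understood to hold in every state.

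A loyal agent maximizes the expectation of its score plus a \emph{bias}. The bias is any function of the state, transcript, and outcome with values in $[0,\beta]$. The principal knows $\eta$ and $\beta$, but not the scenario or the biases.

\paragraph{Equilibrium.} A strategy maps an agent's signal and the history to a distribution over messages. All functions are assumed measurable. A profile is an \emph{equilibrium} if, at each history, each loyal agent's continuation strategy is optimal for some belief over the states compatible with its signal. At the start, this belief must be the prior conditioned on the signal. We put no other restriction on beliefs, and none on the rogues' strategies, so our guarantees cover every sequential equilibrium. With one state and no rogues, this is subgame perfect equilibrium. All our impossibility results use scenarios with one state.

A property of an equilibrium holds \emph{whatever the rogues do} if it has probability one in every state when the loyal agents follow the equilibrium and the rogues follow any strategies at all, anticipated or not. A mechanism is \emph{strictly proper against $t$ rogues} if every exact scenario with at most $t$ rogues has an equilibrium for all biases, and in every such equilibrium, whatever the rogues do, the principal announces $q$ and takes $a^*(q)$.

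\section{Theoretical Results}
Suppose that the principal can keep an old reactor design or adopt a new one, which the agents know to be either excellent or disastrous. All agents but one call it disastrous. If she adopts it, a rogue can cause a disaster. If she does not, the same messages earn the same scores whichever is true, so a dissenter can gain nothing from being right. The way out is to let a dissenter start something that only other agents can finish. Our main theorem says how many agents and how much time this takes.

\begin{theorem}\label{main}
Let $|\A|\ge2$, and let $P$ be finite and contain three distributions that the principal ranks strictly. There is a finite mechanism with $n$ agents and $R$ rounds of discussion that is strictly proper against $t$ rogues for some $\beta>0$ if and only if
\[
n\ge 2t+2\qquad\text{and}\qquad R\ge t+1 .
\]
\end{theorem}

We begin with sufficiency. Both of our mechanisms use the same closing round. Once action $a$ is fixed, each agent predicts its outcome by sending some $z_i\in P$. Let $\hat z_i$ be the most common closing prediction among the other agents, with ties broken by agent index, and let $e_o$ be the point mass on the realized outcome. Agent $i$ receives the relative Brier score
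\[
\tfrac18\left(\|\hat z_i-e_o\|^2-\|z_i-e_o\|^2\right)\in\left[-\tfrac14,\tfrac14\right].
\]
The rest of its score, which we call its \emph{award}, will not depend on $z_i$. We take $\beta\le\frac14$. The closing score and the bias together then vary by at most $\frac34$, so a gain of $1$ in expected award always outweighs them.

\begin{lemma}\label{closing}
In any equilibrium, after any history that ends with the choice of action $a$, every loyal agent's closing prediction is within $\rho=3\eta+\sqrt{8\beta}$ of $q_a$.
\end{lemma}

Proofs omitted from this section are in the technical appendix. Say that a prediction $x$ is \emph{$(\ell,\varepsilon)$-confirmed for $i$} if at least $\ell+1$ agents other than $i$ make closing predictions within $\varepsilon$ of $x$. Confirmation lets the principal check claims about the action she took. It tells her nothing directly about the other actions, and these are the difficulty.

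The \emph{petition mechanism} uses $(t,0)$-confirmation and the rewards $w_1=n^3$ and $w_r=t+2-r$ for $2\le r\le t+1$.
\begin{enumerate}
\item In round 1, each agent submits a table $p_i\in P^{\A}$.
\item If no table has at least $n-t$ supporters, there is a \emph{deadlock}. The principal draws uniformly a pair of agents with different tables, and takes the first action $b$ on which they differ. Each agent $i$ is awarded $n^3$, less a fine of $n^5$ if $p_{i,b}$ is not confirmed for $i$.
\item Otherwise the table $\bar p$ with at least $n-t$ supporters is the \emph{verdict}, and is announced. Each agent that submitted a different table thereby opens and signs a \emph{petition}. Its target is the first action on which that table differs from $\bar p$.
\item In each round $r=2,\dots,t+1$, each agent may sign any of the open petitions that it has not yet signed. A petition lapses if it has fewer than $r$ signatures at the end of round $r$. It \emph{passes} if it is still open after round $t+1$. Every signature costs its author $1$.
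\item If no petition passes, the principal takes $a^*(\bar p)$. If $k\ge1$ pass, she draws one uniformly and takes its target $b$. An agent $i$ who signed that petition in round $r$ receives $k(1+w_r)$, provided $\bar p_b$ is not confirmed for $i$.
\end{enumerate}
The factor $k$ undoes the lottery, as in the inverse probability weighting of \citet{chen2011}. Scores are $O(n^5)$ in size, treat the outcomes symmetrically, and depend on the principal's preferences only through the action she takes. Call a petition \emph{sound} if its target $b$ has $\bar p_b\ne q_b$.

\begin{theorem}\label{petition}
Let $n\ge2t+2$ and $\beta\le\frac14$, and suppose that distinct elements of $P$ are more than $\sqrt{8\beta}$ apart. In any exact scenario with at most $t$ rogues, and for any strategies of the rogues, the loyal agents have exactly one equilibrium strategy profile in the petition mechanism. Each submits $q$, signs all open sound petitions at once and no others, and predicts honestly in the closing round. The mechanism is therefore strictly proper against $t$ rogues.
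\end{theorem}

For unbiased agents the separation condition is empty, so the theorem includes the case $P=\Delta(\Out)$ studied by \citet{hudson2025}.

\begin{proof}
Fix an equilibrium. By Lemma~\ref{closing} and the separation condition, every loyal closing prediction is exactly $q_a$, where $a$ is the action taken. For each agent $i$, at least $n-t-1\ge t+1$ of the others are loyal and at most $t$ are rogues. Hence a prediction is confirmed for $i$ if and only if it equals $q_a$. After a verdict, an agent's award, averaged over the final lottery, is therefore a sum over its signatures. A signature made in round $r$ is worth $w_r$ if the petition is sound and passes, and $-1$ otherwise.

\emph{Step 1: signing.} We show by backward induction on $r\ge2$ that, at every history in round $r$, a loyal agent signs exactly the open sound petitions it has not yet signed. Assume this for all later rounds. Then any sound petition that survives round $r$ passes. If $r=t+1$ this is the definition. Otherwise all of the at least $t+2$ loyal agents will have signed it by the end of round $r+1$.

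Fix a state, a loyal agent $i$, and the other agents' messages in round $r$. The value of $i$'s earlier signatures does not depend on its present message. Consider an open petition that $i$ has not signed. It has at least $r-1$ signatures. If it is sound, signing now makes it survive and is worth $w_r$, while not signing now is worth at most $w_r-1$. If it is unsound, signing is worth $-1$ and not signing is worth $0$. These values do not depend on the rogues' later behavior. So the prescribed message earns an award at least $1$ higher than any other message, which completes the induction. In particular, every sound petition passes.

\emph{Step 2: the value of a first-round report.} Fix a state and a profile $p=(p_1,\dots,p_n)$ of tables, and let $U_i(p)$ be the resulting expected award of a loyal agent $i$. There are at most $t$ petitions, and a signature on a sound one in round 2 is worth $t$. By Step 1,
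\[
\begin{array}{lll}
\text{verdict } q: & U_i=0 \text{ if } p_i=q, & U_i=-1 \text{ otherwise};\\[2pt]
\text{verdict } \bar p\ne q: & U_i\ge n^3 \text{ if } p_i=q, & U_i\le t^2 \text{ if } p_i=\bar p;\\[2pt]
\text{deadlock}: & U_i=n^3 \text{ if } p_i=q, & U_i\le -n^3 \text{ if $i$ is exposed}.
\end{array}
\]
Here $i$ is \emph{exposed} if, for some $j$, it is wrong about the first action on which $p_i$ and $p_j$ differ. That pair is drawn with probability at least $2/n^2$, so the expected fine is at least $2n^3$. In all cases $U_i\le n^3+t^2$.

Call a loyal agent with $p_i\ne q$ a \emph{liar}, and let $g_i=U_i(q,p_{-i})-U_i(p)$ be its gain from switching to $q$. There are two possibilities.
\begin{enumerate}
\item[(a)] After the switch, the verdict is $q$. Then at least $n-t-1$ other agents submitted $q$. Any false table had at most $t+1<n-t$ supporters in $p$, so $p$ did not give a false verdict. If $p$ gave verdict $q$, then $g_i=1$. If it gave a deadlock, then $i$ was exposed by any agent who submitted $q$, and $g_i\ge n^3$.
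\item[(b)] After the switch, there is a deadlock or a false verdict. Then $U_i(q,p_{-i})\ge n^3$, so $g_i\ge-t^2$.
\end{enumerate}
An individual liar might thus lose by switching. We claim, however, that
\begin{equation}\label{sum}
\sum_{\text{liars } i} g_i\ \ge\ \text{the number of liars}.
\end{equation}
If $p$ gives verdict $q$, every term is $1$. If $p$ gives a false verdict, one of its $n-t>t$ supporters is loyal. That agent falls under (b), and has $g_i\ge n^3-t^2$. If $p$ gives a deadlock, two loyal agents submitted different tables, so one of them is exposed, and it has $g_i\ge n^3$. In the last two cases the sum is at least $n^3-nt^2\ge n$. This proves \eqref{sum}.

\emph{Step 3: the first round.} For each $i$, consider the deviation in which $i$ submits $q$ whenever it is loyal, and then follows its equilibrium strategy. This changes nothing when $i$ would not have been a liar. Otherwise it raises $i$'s expected payoff by at least $g_i-\frac34$. Average over the state and $p$, and sum over $i$. By \eqref{sum}, the gains from these $n$ separate deviations total at least a quarter of the expected number of liars. None of them is profitable, so with probability one there are no liars.

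\emph{Step 4: existence and outcome.} Suppose that the loyal agents use the stated strategies, and fix a state. A false closing prediction loses more than $\beta$ in expected score. A deviation in one signing round is unprofitable by the comparison in Step 1. A deviation in round 1 falls under (a), and loses at least $1$ in award. By the one-shot deviation principle, the strategies are optimal in each state, and so under any belief.

Under these strategies, whatever the rogues do, at least $n-t$ agents submit $q$. Every petition is then unsound and collects at most $t$ signatures. None passes, so the principal announces $q$ and takes $a^*(q)$.
\end{proof}

The mechanism separates the ability to expose a lie from the ability to cause an action. One honest dissenter is enough to overturn a false verdict, because the other agents then find it profitable to sign, including those who told the lie. A rogue who disputes a true verdict attracts no loyal signatures. The lotteries in steps 2 and 5 are reached only if a loyal agent deviates. In equilibrium, every loyal agent scores exactly zero whatever the action and outcome, so its score gives it no stake in a predictable world.

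\subsection{Lower Bounds}
We first show that a short discussion cannot protect the principal from a bad action without also allowing a good one to be hidden.

\begin{theorem}\label{rounds}
Consider a finite mechanism with $R\le t$ and scores in $[-M,M]$, and tables $q,q'$ that differ only at action $b$. Let $\sigma$ be an equilibrium when all agents are loyal, unbiased, and know that the table is $q$. Suppose that the principal takes $b$ with probability at most $\kappa$ after every discussion that can occur when all but $t$ agents follow $\sigma$. Then, when all agents are loyal and know that the table is $q'$, there are biases in $[0,4M\kappa]$ and an equilibrium with the same distribution of discussions, announcements, and actions as $\sigma$.
\end{theorem}

Think of $b$ as catastrophic under $q$ and best under $q'$. For $\kappa=0$, complete safety in the first case implies an equilibrium of unbiased agents that never finds $b$ in the second. This holds for any number of agents, and even if the principal cares only about her action. Accepting a small risk $\kappa\le\beta/(4M)$ does not help. The reason is that optimality is checked against one deviation per round. In $R$ rounds, the incentives can depend only on discussions with at most $R$ deviators, and rogues could have produced any of those.

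\begin{theorem}\label{agents}
Consider a finite mechanism with $n\le2t+1$ and any number of rounds. Let $\beta>0$, and let $q^0\ne q^1$ differ only at action $b$. Then there is a one-state scenario with table $q^0$ or $q^1$, at most $t$ rogues, and biases in $[0,\beta]$, which has an equilibrium in which, with positive probability, the principal takes $b$ or fails to announce the true table.
\end{theorem}

A loyal majority is thus not enough. With $2t+1$ agents, the rogues can imitate $t$ loyal agents who know a different table. That leaves one agent to decide between two evenly matched camps, and the principal is back to consulting a single expert.

\begin{proof}[Proof of Theorem~\ref{main}]
Sufficiency is Theorem~\ref{petition} with $\beta>0$ small enough, adding idle rounds if $R>t+1$. For necessity, choose $x\succ y\succ z$ in $P$. Take two tables that assign $x$ to every action but $b$, and respectively $y$ and $z$ to $b$. A mechanism that is strictly proper against $t$ rogues announces each table when it is true, and never takes $b$ under either. This contradicts Theorem~\ref{rounds} with $\kappa=0$ if $R\le t$, and Theorem~\ref{agents} if $n\le2t+1$.
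\end{proof}

\subsection{Noisy Information}
The petition mechanism needs the loyal agents to agree exactly. \citet{hudson2025} notes the same weakness in the disagreement-seeking rule, which also elicits predictions for untaken actions. For finite mechanisms, it cannot be removed once the truth may lie between expressible predictions. This is so even without rogues.

\begin{theorem}\label{continuum}
Consider any finite mechanism and any $\beta>0$. Let $q^0,q^1$ differ only at action $b$, and put $q^\lambda=(1-\lambda)q^0+\lambda q^1$. Suppose that all agents are loyal and know the table. There are biases in $[0,\beta]$ for which at least one of the following holds.
\begin{enumerate}
\item For some $\lambda\in[0,1]$, some equilibrium under $q^\lambda$ takes $b$ with positive probability.
\item There are equilibria under $q^0$ and $q^1$ with the same distribution of transcripts.
\end{enumerate}
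\end{theorem}

If $b$ is catastrophic along the whole segment, the principal either risks taking it or risks learning nothing about it. We therefore turn to the goal behind quasi-strict properness, which is a good action and an accurate prediction for that action.

The \emph{nomination mechanism} uses a fallback action and a reservation distribution $x_0$, below which the principal will not act on a prediction. Its parameters are an integer $0\le\ell\le n-2$ and a probability $\gamma\in(0,1)$. It uses $(\ell,\varepsilon)$-confirmation with $\varepsilon=\rho+(2\ell+3)\eta$, and the constants
\[
T=n(\ell+1),\qquad Z=\frac{2n(T+1)}{\gamma},\qquad G=\frac{2n(nZ+T+1)}{\gamma}.
\]
\begin{enumerate}
\item Each agent nominates a pair $(a,x)\in\A\times P$. The principal ranks the nominations by her preference for $x$, breaking ties by agent index. The agent in position $k$ receives $Z(n-k)$.
\item The nominations with $x\succsim x_0$ are heard one at a time, best first. A hearing has up to $\ell+1$ rounds, in each of which any agent who has not yet signed the nomination may do so. If there are fewer than $r$ signatures after the $r$th round, the nomination lapses and its author is fined $G$.
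\item The first nomination to survive all $\ell+1$ rounds is \emph{adopted}, the hearings stop, and its action is taken. If none survives, the principal takes the fallback action.
\item Number the rounds of all hearings consecutively by $\tau\le T$. A signature made in round $\tau$ earns $T+1-\tau$ if the nomination is adopted and its prediction is confirmed for the signer. Every other signature is fined $G+T+1$.
\end{enumerate}

\begin{theorem}\label{noisy}
Let $P$ be finite and $\beta\le\frac14$, and put $E=(2\ell+11)\eta+6\sqrt\beta$. In every scenario the nomination mechanism has an equilibrium, and every equilibrium has the following properties.
\begin{enumerate}
\item If there are at most $\ell$ rogues then, whatever the rogues do, any adopted nomination $(a,x)$ has $x\succsim x_0$ and $\|x-q_a\|\le E$.
\item Suppose that there are at most $\min\{\ell,\,n-\ell-2\}$ rogues, and that $\succsim$ is represented by an $L$-Lipschitz function $u$. Let $u^*=\max_a u(q_a)$. With probability at least $1-\gamma$ under the equilibrium, either $u^*<u(x_0)+3L\eta$, or a nomination $(a,x)$ is adopted with $u(q_a)\ge u^*-L(E+3\eta)$.
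\end{enumerate}
\end{theorem}

The first alternative in part 2 says that no action is appreciably better than the reservation level. The function $u$ appears only in the analysis. The principal just sorts $n$ predictions together with $x_0$, and the scores are $O(n^5/\gamma^2)$ for any number of actions or outcomes. She never randomizes, and even off the equilibrium path she leaves the fallback only for a prediction she finds acceptable.

With $\ell=t$ and $n=2t+2$, both parts hold against $t$ rogues. A more cautious principal can choose $\ell=n-2$. Part 1 then holds as long as any two agents are loyal, so even a rogue majority cannot get an inaccurate prediction adopted.

\section{Discussion and Future Directions}
Competition can make predictors honest without giving any of them control of the decision. Each additional rogue costs two agents and one round, and neither can be traded for the other. In particular, an ensemble that is queried once does not provide both guarantees, however large it is. Its members must be able to respond to each other's dissent.

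The results have limits. Our scores are not zero-sum, and agents who bind themselves to a joint deviation must be counted as rogues. The petition mechanism needs the principal to commit to testing a petition that passes. The lower bounds concern finite mechanisms with public messages, and the bound on the number of agents uses a positive, though arbitrarily small, bias.

Two questions about noise remain. We do not know whether the guarantee of Theorem~\ref{noisy} can be had with $\gamma=0$, or in $t+1$ rounds. The theorem also assumes a sure bound on the errors of loyal agents. Sequential mechanisms can be sensitive to small probabilities of large errors \citep{aghion2012}, and it would be valuable to know what survives when an agent may suspect that it is itself the faulty one.

\appendix
\section{Technical Appendix}

\begin{proof}[Proof of Lemma~\ref{closing}]
Let $\mu$ be the mean of $q_a$ under agent $i$'s belief. Every state compatible with its signal has $\|q_a-q^i_a\|\le\eta$, so $\|\mu-q^i_a\|\le\eta$, and $\|\mu-q_a\|\le2\eta$ in the true state. Replacing $z_i$ by $q^i_a$ leaves $i$'s award and $\hat z_i$ unchanged. It raises the expected closing score by $(\|z_i-\mu\|^2-\|q^i_a-\mu\|^2)/8$, and lowers the expected bias by at most $\beta$. Optimality gives $\|z_i-\mu\|^2\le\eta^2+8\beta$, so $\|z_i-q_a\|\le3\eta+\sqrt{8\beta}$.
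\end{proof}

\begin{proof}[Proof of Theorem~\ref{rounds}]
Let $H$ be the set of partial or complete discussions in which, in each round, at most one agent sent a message to which $\sigma$ gives probability zero. Every prefix of a member of $H$ is in $H$. A complete $h\in H$ involves at most $R\le t$ such agents. It has positive probability when they send the messages in $h$ and the others follow $\sigma$. So $b$ has probability at most $\kappa$ after $h$.

We build a profile $\sigma'$ for the table $q'$. At partial discussions in $H$, it agrees with $\sigma$. After a complete $h\in H$ and an action other than $b$, the closing round is the same game under both tables, and $\sigma'$ again agrees with $\sigma$. After $h$ and action $b$, it plays any Nash equilibrium of the closing round under $q'$. Let $V_i(h)$ and $V_i'(h)$ be $i$'s expected scores after $h$ under $(q,\sigma)$ and $(q',\sigma')$ respectively. They differ by at most $2M\kappa$. Give agent $i$ the bias
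\[
2M\kappa+V_i(h)-V'_i(h)\in[0,4M\kappa]
\]
if the complete discussion is $h\in H$, and zero otherwise. This does not affect incentives in the closing round. Finally, in the subgame that begins when the discussion first leaves $H$, let $\sigma'$ be any subgame perfect equilibrium under $q'$. One exists because the game is finite.

It remains to check one-shot deviations at a partial discussion $h\in H$. If agent $i$ sends any message while the others follow $\sigma'$, the discussion stays in $H$, and it remains there when all follow $\sigma'$ afterwards. The expected payoff from each message is thus its expected score under $(q,\sigma)$ plus the constant $2M\kappa$. Since $\sigma$ is an equilibrium, no such deviation is profitable. So $\sigma'$ is an equilibrium, and it produces the same distribution of discussions as $\sigma$. The principal's choices depend only on the discussion and her lottery.
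\end{proof}

\begin{proof}[Proof of Theorem~\ref{agents}]
Divide agents $2,\dots,n$ into sets $I_0$ and $I_1$ of size at most $t$. In world $w\in\{0,1\}$, the table is $q^w$ and the rogues are $I_{1-w}$. The agents in $I_w$ are unbiased. Agent 1 has bias $\beta$ if the announced table is $q^{1-w}$, and zero otherwise.

We construct one strategy for each of agents $2,\dots,n$, to be used in both worlds, and a strategy $\sigma_1^w$ for agent 1 in each world. Work backward from the closing round. At a given history, form the finite game whose players are agents $2,\dots,n$ and two copies $1_0,1_1$ of agent 1. Each chooses a message. The players in $I_w\cup\{1_w\}$ receive their expected payoffs in world $w$, when agent 1 sends the message chosen by $1_w$ and play continues with the strategies already constructed for that world. Use a mixed Nash equilibrium of this game to define all strategies at this history. By the one-shot deviation principle, the result is an equilibrium in each world, since no condition is placed on the rogues.

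Suppose that in both worlds the principal surely announces the true table and avoids $b$. Let $V_w$ be agent 1's expected score in world $w$, where its bias is then zero. If it plays $\sigma_1^{1-w}$ in world $w$, the transcript is distributed as in world $1-w$. Action $b$ is not taken and the tables agree elsewhere, so its expected payoff is $V_{1-w}+\beta$. Optimality gives both $V_0\ge V_1+\beta$ and $V_1\ge V_0+\beta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{continuum}]
We use two published results.
\begin{itemize}
\item For a finite extensive form with perfect recall and fixed chance probabilities, and for all terminal payoffs outside a set of Lebesgue measure zero, the sequential equilibria induce finitely many distributions on terminal nodes \citep{kreps1982}.
\item Let $\Sigma$ be a nonempty compact convex subset of a Euclidean space, and let $\Phi$ be a correspondence from $[0,1]\times\Sigma$ to $\Sigma$ with closed graph and nonempty convex values. Then $\{(\lambda,\sigma):\sigma\in\Phi(\lambda,\sigma)\}$ has a connected subset meeting both $\{0\}\times\Sigma$ and $\{1\}\times\Sigma$ \citep{browder1960,mascolell1974}.
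\end{itemize}
View the mechanism as a tree whose terminal nodes are complete transcripts, with scores averaged over the outcome and lottery branches of probability zero removed. A \emph{pruning} restricts each agent, at each history, to a nonempty subset of its messages, and discards whatever becomes unreachable. There are finitely many prunings. In one that never takes $b$, the expected scores do not depend on $\lambda$. Since $\beta>0$, the first result lets us choose biases in $[0,\beta]$, depending only on the transcript, such that each of these prunings has finitely many sequential equilibrium distributions. Let $D$ be the finite set of all these distributions.

Let $\Sigma$ be the set of strategy profiles. Let $\Phi(\lambda,\sigma)$ consist of the profiles in which each agent, at each history, mixes over messages that are optimal under $q^\lambda$ when the others follow $\sigma$ at that history and everyone follows $\sigma$ later. Payoffs are continuous in $(\lambda,\sigma)$, so $\Phi$ meets the hypotheses of the second result. Its fixed points are the equilibria, by the one-shot deviation principle. We obtain a connected set $K$ of pairs $(\lambda,\sigma)$, with $\sigma$ an equilibrium under $q^\lambda$, that includes both $\lambda=0$ and $\lambda=1$.

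Suppose that the first alternative fails. For $(\lambda,\sigma)\in K$, prune to the messages used by $\sigma$. This pruning never takes $b$. In it $\sigma$ is a completely mixed Nash equilibrium, and hence sequential. So the distribution of transcripts under $\sigma$ lies in $D$. This distribution is a continuous function on the connected set $K$ with finitely many values, so it is constant. That gives the second alternative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{noisy}]
For existence, give the rogues completely mixed strategies, treat their moves as chance moves, and take a sequential equilibrium of the resulting finite game \citep{kreps1982}. Now fix any equilibrium. We will use the fact that $q_a$ varies by at most $2\eta$ across the states compatible with a loyal agent's signal.

\emph{Part 1.} Suppose that $(a,x)$ is being heard and $\|x-q_a\|>\varepsilon+\rho+2\eta$. Let $i$ be a loyal agent that has not signed it. In every state that $i$ considers possible, $x$ is more than $\varepsilon+\rho$ from the true distribution. If $(a,x)$ is adopted, Lemma~\ref{closing} shows that no loyal closing prediction is within $\varepsilon$ of $x$, and the rogues are too few to confirm it. A signature is therefore fined whether or not the nomination is adopted.

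Disregard amounts already determined. At most one of an agent's signatures can earn a reward, so signing gives an award of at most $-(G+T+1)+T=-G-1$. Never signing again gives at least $-G$. Hence $i$ does not sign. An adopted nomination has $\ell+1$ signatures, one of them loyal, so it satisfies
\[
\|x-q_a\|\le\varepsilon+\rho+2\eta=(2\ell+11)\eta+2\sqrt{8\beta}\le E .
\]
It has $x\succsim x_0$ because it was heard.

\emph{Part 2.} Now every state has at least $\ell+2$ loyal agents. We first claim that, at any history in the $r$th round of a hearing of $(a,x)$, in any state with $\|x-q_a\|\le(2r-1)\eta$, every loyal agent that has not yet signed does so.

Use backward induction from $r=\ell+1$. In each state that such an agent considers possible, the error of $x$ is at most $(2r+1)\eta$. If the agent signs, the nomination survives round $r$. It is then adopted, either because $r=\ell+1$, or because by induction all loyal agents have signed by the end of the next round. Since $(2r+1)\eta\le\varepsilon-\rho$, the at least $\ell+1$ other loyal agents confirm it. Signing in the current round $\tau$ thus earns $T+1-\tau$, and no further fine is incurred. Not signing now earns at most $T-\tau$. This proves the claim.

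Agent $i$'s \emph{sincere} nomination is $(a,y_i)$, where $a=a^*(q^i)$ and $y_i=q^i_a$. It satisfies $\|y_i-q_a\|\le\eta$ and $|u(y_i)-u^*|\le L\eta$. If it is heard, the claim shows that at least $\ell+1$ other loyal agents sign it in the first round. So it never lapses, even if $i$ signs nothing.

Consider the deviation in which $i$, whenever loyal, nominates sincerely and never signs. Its award is then nonnegative. Its equilibrium award is at most $nZ+T$, less $G$ if its nomination lapses. Allowing for the closing score and the bias,
\[
\Pr(i\text{ is loyal and its nomination lapses})\le\frac{nZ+T+1}{G}=\frac{\gamma}{2n}.
\]

Next, call a loyal agent $i$'s nomination \emph{low} if its prediction $x$ has $u(x)<u(y_i)-2L\eta$. This depends only on $i$'s signal and message. A low nomination has $u(x)<u^*-L\eta$, so it ranks below the sincere nomination of every loyal agent. Let $B_i$ be the event that $i$ is loyal, its nomination is low, and another loyal agent's low nomination ranks above it. Consider the deviation in which $i$ draws its nomination as in equilibrium but, if it is low, nominates sincerely instead and never signs. When this changes anything, $i$ pays no fine and forgoes at most $T$ in signing rewards. Its rank never falls, and on $B_i$ it rises. Therefore
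\[
\Pr(B_i)\le\frac{T+1}{Z}=\frac{\gamma}{2n}.
\]

If two loyal nominations are low, some $B_i$ occurs. By a union bound, with probability at least $1-\gamma$ no loyal nomination lapses and at most one is low. There is then a loyal nomination that does not lapse and whose prediction has utility at least $u^*-3L\eta$. Unless $u^*<u(x_0)+3L\eta$, it is eligible for a hearing, so either it or a higher ranked nomination is adopted. The adopted $(a,x)$ has $u(x)\ge u^*-3L\eta$, and part 1 gives $u(q_a)\ge u^*-L(E+3\eta)$.
\end{proof}

\end{document}
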